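# ASYMPTOTIC NORMALITY OF THE RANDOMIZED RESPONSE SVM BY CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear support vector machine (SVM) can be fitted to labels released by randomized response if its loss is corrected for the label flips. Anonymous (2026) proves that a local minimizer of the corrected, smoothed objective is asymptotically normal. Because this objective is not convex, that proof rests on uniform concentration of the empirical Hessian. This paper gives a short proof that never uses the empirical Hessian. We write the objective as a difference of convex functions and rescale each by the random estimation error. One variance bound then yields a quadratic expansion, and completing the square gives the rate and the limit law together. The proof is self-contained and holds under weaker assumptions, with two finite moments in place of sub-Gaussian covariates.

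## 1 INTRODUCTION

The linear SVM (Cortes & Vapnik, 1995) chooses a separating hyperplane by minimizing the hinge loss. Inference for its coefficients was developed by Koo et al. (2008) and, for a convolution-smoothed loss, by Rybak et al. (2025).

When labels are confidential, randomized response (Warner, 1965) flips them with known probabilities and so provides label differential privacy (Ghazi et al., 2021). The unbiased loss of Natarajan et al. (2013) corrects for the flips, but for the hinge loss it destroys convexity. Anonymous (2026) combines this correction with smoothing. The main result there, Theorem 2, states that the minimizer over a shrinking ball is asymptotically normal. Its proof imports a curvature bound from Rybak et al. (2025) and constructs an auxiliary population minimizer. It then controls the empirical Hessian by Bernstein's inequality on a fine net, establishes a rate and a first-order condition, applies a triangular-array central limit theorem, and recenters.

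Two general methods bear on this problem. The convexity method (Andersen & Gill, 1982; Pollard, 1991; Hjort & Pollard, 1993) is elementary, and Koo et al. (2008) apply it to the nonprivate SVM. It requires a convex objective, as do its extensions by Kato (2009) and Brunel (2025). Applied separately to the convex parts of the corrected loss, it describes the objective within distance $O(n^{-1/2})$ of the target, but does not show that the estimator is that close. The empirical process method (Pollard, 1985; Sherman, 1993; van der Vaart, 1998, Theorem 5.23) allows nonconvex objectives at the price of entropy bounds and maximal inequalities. Chang et al. (2026) take this route for the nonprivate SVM.

We borrow the convexity lemma from the first method and the final completion of the square from the second. The step we add is to apply the convexity lemma at a random scale, which inequality (7) below justifies. This gives three results.

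1. **An elementary proof of asymptotic normality.** Beyond calculus and dominated convergence, we use only the variance of a sample mean, Markov's inequality, and the classical central limit theorem.
2. **Weaker assumptions.** The covariates need two moments, the kernel need not be differentiable, and the bandwidth condition has no logarithm. The conclusion also holds for the global minimizer.
3. **Uniqueness and confidence intervals.** A separate short argument recovers Theorems 1 and 3 of Anonymous (2026). The proof of normality does not use it.

Section 2 writes the corrected loss with signed weights. Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 LINEAR SVM WITH SIGNED WEIGHTS

Let $X=(1,X_{-1}^\top)^\top\in\mathbb R^{d+1}$ be the feature vector and $Y^*\in\{\pm1\}$ the true label, with $\pi_y=\Pr(Y^*=y)>0$. The target $\theta^*=(\theta_0^*,\theta_{11}^*,\dots,\theta_{1d}^*)^\top$ minimizes
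$$L(\theta)=\mathbb E(1-Y^*X^\top\theta)_+ .$$
The released label $Y\in\{\pm1\}$ satisfies $\Pr(Y=y\mid X,Y^*=y)=p_y$. We observe $n$ independent copies of $(X,Y)$. We write $P_n$ for the sample average and $P$ for expectation over a fresh observation, with all parameters held fixed.

Put $\Delta=p_{-1}+p_{+1}-1$. For $\sigma=\pm1$, define the bounded weight
$$W_\sigma=\frac{\mathbf 1\{Y=\sigma\}-(1-p_{-\sigma})}{\Delta},\qquad\text{so that}\qquad \mathbb E[W_\sigma\mid X,Y^*]=\mathbf 1\{Y^*=\sigma\}. \tag{1}$$
For a kernel density $K$ with distribution function $\bar K$ and a bandwidth $h>0$, let $l_h(u)=\int(u-hb)_+K(b)\,db$. This function is convex, and $l_h'(u)=\bar K(u/h)$. The corrected loss and the objective of Anonymous (2026) are
$$\tilde l_h(\theta)=\sum_{\sigma=\pm1}W_\sigma\, l_h(1-\sigma X^\top\theta),\qquad M_n(\theta)=P_n\tilde l_h(\theta)+\frac\lambda2\theta^\top J\theta, \tag{2}$$
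where $\lambda\ge0$ and $J=\operatorname{diag}(0,I_d)$. Convexity fails only because the weights can be negative.

Fix any $R_1>0$, and let $\mathcal N_h$ be the closed ball of radius $hR_1$ about $\theta^*$. The local estimator $\hat\theta_h$ is any measurable minimizer of $M_n$ over $\mathcal N_h$. Minimizers exist by compactness, and we do not assume uniqueness.

## 3 THEORETICAL PROPERTIES

**Assumption 1.** *$\Delta>0$.*

**Assumption 2.** *$K$ is a bounded, continuous, symmetric density with $\int b^2K(b)\,db<\infty$.*

**Assumption 3.** *$\theta^*$ is the only minimizer of $L$, and $\theta^*_{1s}\ne0$ for some $s$.*

For $x=(1,x_1,\dots,x_d)^\top$, let $z\in\mathbb R^{d-1}$ collect the features other than $x_s$. If $d=1$, integration over $z$ means evaluation.

**Assumption 4.** *Given $Y^*=y$, the features have a density $f_y$, and both $f_y$ and $\partial_sf_y$ are continuous. There is an integrable function $F$ such that, for almost every $z$, every $x_s$ and $y=\pm1$,*
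$$(1+\|x\|^2)\{f_y(x)+|\partial_sf_y(x)|\}\le F(z).$$

**Assumption 5.** *For $y=\pm1$, the density $f_y$ is positive somewhere on the hyperplane $x^\top\theta^*=y$.*

**Assumption 6.** *$\mathbb E\|X\|^2<\infty$.*

**Assumption 7.** *The sequences $h=h_n$ and $\lambda=\lambda_n$ satisfy $\sqrt n\,h\to\infty$ and $\sqrt n\,(h^2+\lambda)\to0$.*

Each assumption follows from the one with the same number in Anonymous (2026). For Assumption 4, take $F$ to be the sum of the four envelopes there. Their variable $\chi_y$ runs through all values of $x_s$, and by continuity one null set serves for all of them.

For $\theta_{1s}\neq0$, let $x_\sigma(z,u;\theta)$ be the vector $x$ that has the given $z$ and satisfies $1-\sigma x^\top\theta=u$. Set $U_\sigma=1-\sigma X^\top\theta^*$ and define
$$\zeta=-\sum_{\sigma}\sigma W_\sigma X\,\mathbf 1\{U_\sigma\ge0\},\qquad V_0=\operatorname{Var}(\zeta),$$
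$$H_0=\sum_{\sigma}\frac{\pi_\sigma}{|\theta^*_{1s}|}\int xx^\top f_\sigma(x)\Big|_{x=x_\sigma(z,0;\theta^*)}dz .$$
These are the score and the two matrices in Theorem 2 of Anonymous (2026), so the following result contains that theorem.

**Theorem 1.** *Under Assumptions 1–7, $H_0$ is positive definite and*
$$\sqrt n\,(\hat\theta_h-\theta^*)=-H_0^{-1}\sqrt n\,P_n\zeta+o_p(1)\ \Rightarrow\ N(0,H_0^{-1}V_0H_0^{-1}).$$

The proof rests on one expansion.

**Proposition 1.** *Under Assumptions 1–7, let $S_n=\nabla M_n(\theta^*)$. For any random vectors $v_n\xrightarrow{p}0$,*
$$M_n(\theta^*+v_n)-M_n(\theta^*)=S_n^\top v_n+\tfrac12v_n^\top H_0v_n+o_p\big(\|v_n\|^2+n^{-1}\big).$$

Here $v_n$ may depend on the sample and may converge arbitrarily slowly. We can therefore take $v_n=\hat\theta_h-\theta^*$ before knowing its rate. The same freedom lets us remove the ball $\mathcal N_h$, whose center is unknown.

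**Corollary 1.** *Under Assumptions 1–7, $M_n$ attains its minimum over $\mathbb R^{d+1}$ with probability tending to one. Theorem 1 holds for any measurable choice of global minimizer.*

Stronger conditions enter only in statements about the empirical Hessian itself.

**Theorem 2.** *In addition to Assumptions 1–7, let $K$ be Lipschitz and $\mathbb E\|X\|^6<\infty$. Then*
$$\sup_{\theta\in\mathcal N_h}\|\nabla^2M_n(\theta)-H_0\|\xrightarrow{p}0 .$$
*In particular, with probability tending to one, $M_n$ is strongly convex on $\mathcal N_h$ with modulus $\lambda_{\min}(H_0)/2$, and $\hat\theta_h$ is its only local minimizer there.*

*Moreover, let $\hat H_n=\nabla^2M_n(\hat\theta_h)$ and let $\hat V_n$ be the sample covariance of the scores $\nabla\tilde l_h(\hat\theta_h)$. Then $\hat H_n\xrightarrow{p}H_0$ and $\hat V_n\xrightarrow{p}V_0\succ0$. Wald intervals based on $\hat H_n^{-1}\hat V_n\hat H_n^{-1}$ are therefore asymptotically valid.*

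Both additional conditions follow from Assumptions 2 and 6 of Anonymous (2026).

## 4 CONCLUSION

Asymptotic normality of the randomized response SVM does not depend on local convexity of its empirical objective. It is enough to expand each convex part of the objective at the scale of the estimation error. A variance bound handles all scales in a fixed direction, and convexity then handles all directions.

## A APPENDIX

**Organization.** Appendices A.1–A.3 form the complete proof of the main theorem. Appendices A.4 and A.5 prove the two supplementary results. The change of variables in A.1 and the bias calculation in A.3 are standard, and follow Koo et al. (2008) and Anonymous (2026). The letter $C$ denotes constants independent of $n$.

### A.1 ANALYTIC PRELIMINARIES

Let $w$ be any real function of $Y$, and put $f_w=\sum_y\pi_y\,\mathbb E[w\mid Y^*=y]\,f_y$. By (1), $f_{W_\sigma}=\pi_\sigma f_\sigma$. Conditioning on $Y^*$ and substituting $u=1-\sigma x^\top\theta$ for $x_s$ gives, for integrable $\phi(X)$,
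$$\mathbb E[w\,\phi(X)]=\frac1{|\theta_{1s}|}\iint\phi(x)f_w(x)\Big|_{x=x_\sigma(z,u;\theta)}dz\,du. \tag{3}$$
In particular, $U_\sigma\ne0$ almost surely. Define
$$G_{\sigma,w}(\theta,u)=\frac1{|\theta_{1s}|}\int xx^\top f_w(x)\Big|_{x=x_\sigma(z,u;\theta)}dz .$$
This is linear in $w$, and $H_0=\sum_\sigma G_{\sigma,W_\sigma}(\theta^*,0)$.

By Assumption 4 and dominated convergence, $G_{\sigma,w}$ is bounded and continuous for $\theta$ near $\theta^*$ and $u\in\mathbb R$. Assumptions 2 and 6 allow us to differentiate twice under the expectation. Hence (3) gives, as $(\theta,h)\to(\theta^*,0)$,
$$\nabla^2\,\mathbb E[w\,l_h(1-\sigma X^\top\theta)]=\int G_{\sigma,w}(\theta,hb)K(b)\,db\ \longrightarrow\ G_{\sigma,w}(\theta^*,0). \tag{4}$$

Clearly $H_0\succeq0$. Suppose $a^\top H_0a=0$. By Assumption 5 and continuity of $f_\sigma$, the affine function $x_{-1}\mapsto a^\top x$ vanishes on a nonempty relatively open part of each hyperplane $x^\top\theta^*=\pm1$. It therefore vanishes on two distinct parallel hyperplanes, which forces $a=0$. Thus $H_0\succ0$.

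### A.2 PROOF OF PROPOSITION 1

*Proof.* Fix $\sigma$ and $w$, write $G=G_{\sigma,w}(\theta^*,0)$, and define
$$\ell_n(v)=w\,l_h(U_\sigma-\sigma X^\top v),\qquad \rho_n(v)=\ell_n(v)-\ell_n(0)-\nabla\ell_n(0)^\top v .$$
It suffices to prove
$$P_n\rho_n(v_n)=\tfrac12v_n^\top Gv_n+o_p(r_n^2),\qquad r_n:=\max(\|v_n\|,n^{-1/2}). \tag{5}$$
Indeed, the proposition follows by taking $w=W_\sigma$, summing over $\sigma$, and noting that the penalty leaves the remainder $\frac\lambda2v_n^\top Jv_n=o(r_n^2)$.

Both $\rho_n$ and $G$ are linear in $w$. Splitting $w$ into its positive and negative parts, we may assume $w\ge0$. Then
$$A_n(t):=r_n^{-2}P_n\rho_n(r_nt)$$
is a nonnegative convex function of $t$.

**Step 1: one direction and all scales.** Fix $t$. Since $r_n\xrightarrow{p}0$, Taylor's formula and (4) give
$$r_n^{-2}P\rho_n(r_nt)\xrightarrow{p}\tfrac12t^\top Gt. \tag{6}$$
To replace $P$ by $P_n$, consider the derivative along the ray,
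$$\psi_n(u):=t^\top\nabla\rho_n\Big(\frac{ut}{\sqrt n}\Big)=\sigma wX^\top t\left[\bar K\Big(\frac{U_\sigma}h\Big)-\bar K\Big(\frac{U_\sigma-\sigma uX^\top t/\sqrt n}h\Big)\right].$$
We have $|\psi_n(u)|\le|wX^\top t|$. For fixed $u$, both terms in the bracket tend to $\mathbf 1\{U_\sigma>0\}$ almost surely. Hence $P\psi_n(u)^2$ is bounded uniformly in $n$ and $u$, and tends to zero for each $u$.

Let $r=a/\sqrt n$ with $a\ge1$. The fundamental theorem of calculus gives
$$r^{-2}(P_n-P)\rho_n(rt)=a^{-2}\int_0^a\sqrt n\,(P_n-P)\psi_n(u)\,du .$$
Since $a^{-2}\le2/(1+u^2)$ for $0\le u\le a$, it follows that
$$\sup_{r\ge n^{-1/2}}\frac{|(P_n-P)\rho_n(rt)|}{r^2}\ \le\ 2\int_0^\infty\frac{|\sqrt n\,(P_n-P)\psi_n(u)|}{1+u^2}\,du. \tag{7}$$
The numerator in the integral has second moment at most $P\psi_n(u)^2$. The right side of (7) therefore has expectation at most
$$2\int_0^\infty\frac{\{P\psi_n(u)^2\}^{1/2}}{1+u^2}\,du,$$
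which tends to zero by dominated convergence. Markov's inequality and (6) now give $A_n(t)\xrightarrow{p}\frac12t^\top Gt$.

**Step 2: all directions.** This step is the convexity lemma (Pollard, 1991), whose proof in our case is brief. Let $Q_n$ be the largest value of $A_n$ at a vertex of the cube $[-2,2]^{d+1}$. Step 1 gives $Q_n=O_p(1)$, and convexity gives $0\le A_n\le Q_n$ on the cube. For $t\neq t'$ in the unit ball, extend the segment from $t$ to $t'$ by one unit, to a point $t''$ of the cube. Comparing slopes,
$$\frac{A_n(t')-A_n(t)}{\|t'-t\|}\le A_n(t'')-A_n(t')\le Q_n .$$
Thus $A_n$ is $Q_n$-Lipschitz on the unit ball. By compactness, the convergence in Step 1 is uniform there. Evaluating at $t=v_n/r_n$ proves (5). □

### A.3 PROOF OF THEOREM 1

*Proof.* **Step 1: the score at $\theta^*$.** The hinge loss is Lipschitz and $U_\sigma\ne0$ almost surely, so $L$ may be differentiated under the expectation at $\theta^*$. By (1), $P\zeta=\nabla L(\theta^*)=0$. The smoothing error
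$$D_n:=\nabla\tilde l_h(\theta^*)-\zeta=-\sum_\sigma\sigma W_\sigma X\big[\bar K(U_\sigma/h)-\mathbf 1\{U_\sigma\ge0\}\big]$$
is bounded by $C\|X\|$ and tends to zero almost surely. Hence $P\|D_n\|^2\to0$, and so $\sqrt n\,(P_n-P)D_n=o_p(1)$.

For the mean of $D_n$, let
$$g(u)=\sum_\sigma\frac{\sigma\pi_\sigma}{|\theta_{1s}^*|}\int xf_\sigma(x)\Big|_{x=x_\sigma(z,u;\theta^*)}dz .$$
This function is Lipschitz, because $\|\partial_s(xf_\sigma)\|\le F(z)$. By (3) and the symmetry of $K$,
$$PD_n=h\int_0^\infty\{g(hb)-g(-hb)\}\bar K(-b)\,db=O(h^2),$$
where we used $\int_0^\infty b\bar K(-b)\,db=\frac14\int b^2K(b)\,db<\infty$. Since $S_n=P_n\zeta+P_nD_n+\lambda J\theta^*$, Assumption 7 and the central limit theorem yield
$$\sqrt n\,S_n=\sqrt n\,P_n\zeta+o_p(1)\Rightarrow N(0,V_0). \tag{8}$$

**Step 2: completing the square.** Put $\hat v=\hat\theta_h-\theta^*$ and $\bar v=-H_0^{-1}S_n$. Then $\|\hat v\|\le hR_1\to0$ and $\bar v=O_p(n^{-1/2})=o_p(h)$. With probability tending to one, $\theta^*+\bar v$ lies in $\mathcal N_h$. On that event, Proposition 1 at $\hat v$ and at $\bar v$ gives
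$$0\ge M_n(\theta^*+\hat v)-M_n(\theta^*+\bar v)=\tfrac12(\hat v-\bar v)^\top H_0(\hat v-\bar v)+o_p\big(\|\hat v\|^2+n^{-1}\big).$$
Because $\|\hat v\|^2\le2\|\hat v-\bar v\|^2+O_p(n^{-1})$, we obtain
$$\big\{\tfrac12\lambda_{\min}(H_0)-o_p(1)\big\}\|\hat v-\bar v\|^2\le o_p(n^{-1}).$$
Hence $\sqrt n\,\hat v=-H_0^{-1}\sqrt n\,S_n+o_p(1)$, and (8) completes the proof. □

### A.4 PROOF OF COROLLARY 1

*Proof.* Step 2 of A.3 uses only two facts about $\hat v$: it tends to zero in probability, and its objective value is at most that of $\bar v$. It therefore suffices to prove existence and consistency.

The functions $(a,\theta)\mapsto P_n\sum_\sigma W_\sigma(a-\sigma X^\top\theta)_+$ are Lipschitz with constant $CP_n\|X\|=O_p(1)$. They converge pointwise by the law of large numbers, and hence uniformly on the unit sphere. Positive homogeneity, (1), and the bound $|l_h(u)-u_+|\le Ch$ then give
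$$\sup_\theta\frac{|P_n\tilde l_h(\theta)-L(\theta)|}{1+\|\theta\|}\xrightarrow{p}0 .$$
Fix $\eta>0$. Since $L$ is convex with a unique minimizer, there is $c>0$ such that $L(\theta)-L(\theta^*)\ge c\|\theta-\theta^*\|$ whenever $\|\theta-\theta^*\|\ge\eta$. The penalty is nonnegative and tends to zero at $\theta^*$. Thus, with probability tending to one, $M_n(\theta)>M_n(\theta^*)$ for all such $\theta$. On this event global minimizers exist, and all lie within $\eta$ of $\theta^*$. □

### A.5 PROOF OF THEOREM 2

*Proof.* We use symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12), which are familiar tools for smoothed losses (He et al., 2023). Write $Z=(X,Y)$. If $\varphi(Z,\cdot)$ is $\Lambda(Z)$-Lipschitz and vanishes at zero, these inequalities give, with independent random signs $\epsilon_i$,
$$\mathbb E\sup_{\|t\|\le R_1}|(P_n-P)\varphi(Z,X^\top t)|\le4R_1\,\mathbb E\Big\|\frac1n\sum_i\epsilon_i\Lambda(Z_i)X_i\Big\|\le4R_1\sqrt{\frac{P(\Lambda^2\|X\|^2)}n}. \tag{9}$$

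**Step 1: the Hessian.** The $(j,k)$ entry of $\nabla^2\tilde l_h(\theta^*+ht)$ is $\kappa(Z,X^\top t)$, where
$$\kappa(Z,a)=h^{-1}X_jX_k\sum_\sigma W_\sigma K(U_\sigma/h-\sigma a).$$
Both $|\kappa|$ and its Lipschitz constant in $a$ are at most $C\|X\|^2/h$. Apply (9) to $\kappa(Z,a)-\kappa(Z,0)$, and bound $(P_n-P)\kappa(Z,0)$ through its variance. This gives
$$\mathbb E\sup_{\|t\|\le R_1}|(P_n-P)\kappa(Z,X^\top t)|\le\frac{C}{h\sqrt n}\to0 .$$
By (4), $P\kappa(Z,X^\top t)\to(H_0)_{jk}$ uniformly over $\|t\|\le R_1$. Since $\lambda\to0$, the Hessian converges uniformly as claimed. Strong convexity, uniqueness, and $\hat H_n\xrightarrow{p}H_0$ follow. With probability tending to one the minimizer is interior, because $\hat v=o_p(h)$ by Theorem 1.

**Step 2: the score covariance.** The score is $C\|X\|^2/h$-Lipschitz in $\theta$, so
$$P_n\|\nabla\tilde l_h(\hat\theta_h)-\zeta\|^2\le Ch^{-2}\|\hat v\|^2P_n\|X\|^4+2P_n\|D_n\|^2=o_p(1).$$
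The Cauchy–Schwarz inequality and the law of large numbers give $\hat V_n\xrightarrow{p}V_0$.

Finally, for $a\ne0$, the conditional mean $\mathbb E[a^\top\zeta\mid X,Y^*]=-Y^*a^\top X\,\mathbf 1\{U_{Y^*}\ge0\}$ is nonzero with positive probability by Assumptions 4 and 5. Since $P\zeta=0$, this shows $V_0\succ0$. The validity of the Wald intervals follows from Theorem 1 and Slutsky's theorem. □
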